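\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}

\title{On the Smoothed Complexity of Top-$k$ Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linearly separable data can be learned by convex optimization. Yang and Koyejo asked about the top-$k$ analogue, where a linear scorer only places the label among its $k$ highest scores. The consistent surrogates they found are nonconvex. We show that for every fixed $k$ the problem has polynomial smoothed complexity. Suppose the input density is at most $1/\sigma$ times a Gaussian density and is otherwise arbitrary. With $d$ features and $M$ classes, we reach top-$k$ error $\eps$ using exactly $k$ guesses in time $d^{O(k)}(M/\sigma\eps)^{O_k(1)}$. No margin is needed, and the label may be chosen adversarially among the top $k$. A statistical query lower bound matches the exponent $O(k)$. Without separability, we compete in polynomial time with the best linear scorer, or the best ReLU network of fixed size, up to a factor $k+1+\alpha$ for any fixed $\alpha>0$. The factor does not depend on $d$, $M$ or $\sigma$, and it becomes $1+\alpha$ when $M=k+1$. Already for $k=1$, this gives a polynomial-time approximation scheme for agnostically learning any function of a fixed number of halfspaces under smooth distributions.
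\end{abstract}

\section{Introduction}

Suppose that every input has $k$ acceptable labels and that an annotator reports one of them, by a rule we know nothing about. A classifier with one guess may be wrong most of the time, while a classifier with $k$ guesses can be perfect. If the acceptable labels are those with the $k$ largest values of a linear score, the data are called \emph{top-$k$ separable}.

For $k=1$, a separator is found by linear programming. Yang and Koyejo \cite{YK} asked what happens for larger $k$. They proved that cross entropy over linear scorers can miss a perfect top-$2$ classifier, and that two hinge-like losses do not miss it. Both of these losses are nonconvex, so their consistency does not provide an efficient method. They also proposed studying consistency for neural network classes, where the same computational question arises.

The difficulty is that a label carries only one-sided information. It says that the input lies outside the region where that label is forbidden. Everywhere else, the label probabilities can depend on all $d$ coordinates in an arbitrary way. We give an efficient algorithm under an upper bound on the input density. The density may otherwise be chosen with knowledge of the separator.

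\paragraph{Main Contributions.}
\begin{itemize}
\item For fixed $k$, we learn top-$k$ separable data with exactly $k$ guesses, in time polynomial in the dimension, the number of classes, the density bound and the inverse error.
\item For arbitrary labels, the error is within a factor $k+1+\alpha$ of the best linear scorer or fixed-size ReLU network, plus $\eps$. With $k+1$ classes the factor is $1+\alpha$ (Theorem~\ref{thm:main}).
\item For linear scorers, we obtain dependence $d^{O(k)}$ on the dimension (Theorem~\ref{thm:linear}). The proof rests on a plank-type theorem for the regions of a linear classifier.
\item We show that statistical query algorithms need $d^{\Omega(k)}$, even for Gaussian inputs (Theorem~\ref{thm:lower}).
\end{itemize}
Our predictor is not itself linear, and the constants that depend on $k$ are large. We do not settle the problem for arbitrary input distributions.

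\subsection{Notation}

Examples $(X,Y)$ are drawn from $\bP$ on $\R^d\times[M]$, where $[M]=\{1,\dots,M\}$ and $M>k$. A scorer is a map $f:\R^d\to\R^M$. Ties count against it: with $s_{[j]}$ the $j$th largest entry of $s$,
\[
\err_k(s,y)=\mathbf 1[s_y\le s_{[k+1]}],\qquad L(f)=\E\err_k(f(X),Y),\qquad L^*(\cF)=\inf_{f\in\cF}L(f).
\]
We write $\gamma$ for the standard Gaussian measure in any dimension, $|\cdot|$ for the Euclidean norm of a vector or tensor, and $P_H$ for projection onto a subspace $H$. The symmetric Hermite tensors $\He_s(x)$ are defined by
\[
e^{\ip{u,x}-|u|^2/2}=\sum_{s\ge0}\frac{\He_s(u,x)}{s!},\qquad \He_s(u,x)=\ip{\He_s(x),u^{\otimes s}}.
\]
For a probability measure $\mu$, let
\[
\Delta_\mu(\xi)=\bigl|\E_\mu e^{i\ip{\xi,x}}-e^{-|\xi|^2/2}\bigr|.
\]
Running time counts samples and real arithmetic operations. Elementary functions, random draws and spectral decompositions are treated as exact.

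\subsection{Related Work}

Calibration for the top-$k$ error was developed in \cite{YK}. Finocchiaro et al.\ \cite{FFGT} later constructed a consistent convex polyhedral surrogate, and Mao et al.\ \cite{MMZ} proved consistency bounds for restricted classes in terms of minimizability gaps. List learnability was characterized in \cite{CP}. These works do not give efficient algorithms for top-$k$ separable data.

The closest algorithms concern a single guess. Constant-factor agnostic learning of a halfspace under log-concave inputs is due to \cite{ABL}, and Daniely \cite{Dan} gave an approximation scheme on the sphere. Robust learners under Gaussian inputs are known for intersections of halfspaces \cite{DKS} and for multiclass linear classifiers \cite{DIM}. Recently, Diakonikolas, Kane and Ma \cite{DKM} treated functions of a constant number of halfspaces, and multiclass linear classifiers, under log-concave inputs. These guarantees are relative to the best single-guess error, which can be $1-1/k$ on top-$k$ separable data. Our assumption on the inputs is incomparable with log-concavity.

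For intersections of a constant number of halfspaces with a margin, the algorithm of \cite{KS} is quasi-polynomial in the inverse margin. Polynomial time is known for two margin halfspaces under factorizable distributions \cite{DMRT}. With no assumptions, the bounds of \cite{APS,Lu} are about $2^{\sqrt d}$. The smoothness model we use is that of \cite{HRS}.

We borrow several ideas. Conditioning on noisy linear observations is a form of stochastic localization \cite{Eld,EM}. Our potential extends the square-root impurity of Kearns and Mansour \cite{KM}. Finding an informative direction is a problem of non-Gaussian component analysis \cite{BKSSM}. For it we combine flattened moment tensors, as in \cite{DKS}, with score matching \cite{Hyv} and dimension reduction by Fisher information \cite{Zahm}. Our way of discarding examples follows the filtering arguments of robust statistics.

\section{Approximate $\cF$-consistency}

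\begin{definition}[Smoothness]
$\bP$ is \emph{$\sigma$-smooth} if $\bP(X\in B)\le\gamma(B)/\sigma$ for every Borel set $B$.
\end{definition}

Thus an adversary may delete all but a $\sigma$ fraction of a Gaussian population by any rule. It can, for example, keep only points very near the decision boundaries. After an affine change of variables, any known Gaussian can serve as the reference. So can the uniform distribution on the unit ball, whose density is $O(\sqrt d)$ times that of $N(0,I/d)$.

For a scorer $f$, a set $S$ of $k+1$ labels and $j\in S$, let
\[
B_j^S=\{x: f_j(x)\le f_l(x)\text{ for all }l\in S\}.
\]
If $x\in B_j^S$, then $f$ errs on $(x,j)$.

\begin{definition}[Polyhedral scorer]
$\cF_h$ is the class of scorers with the following property. For every $S$ of size $k+1$, there is an arrangement of at most $h$ hyperplanes each of whose open cells lies in some $B_j^S$.
\end{definition}

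The class $\cF_{\rm lin}$ of scorers $Wx+b$ lies in $\cF_h$ for $h=\binom{k+1}2$. A ReLU network of any depth with $N$ hidden units and $M$ outputs lies in $\cF_h$ for $h=2^N(N+(k+1)^2)$. To see this, take for each activation pattern the zero sets of the pre-activations and of the score differences within $S$. In neither case does $h$ depend on $d$ or $M$.

\begin{theorem}\label{thm:main}
Fix $k$, $h$ and $\alpha>0$. There is an algorithm which, given $\sigma,\eps\in(0,1]$ and samples from any $\sigma$-smooth $\bP$, returns a scorer $\theta$ with
\[
\E L(\theta)\le(k+1+\alpha)\,L^*(\cF_h)+\eps .
\]
If $M=k+1$, the factor is $1+\alpha$. Training and evaluation take time $(dM/\sigma\eps)^{C(k,h,\alpha)}$.
\end{theorem}

For $k=1$ and $M=2$, the class $\cF_h$ contains every Boolean function of $h$ halfspaces. To our knowledge, the resulting approximation scheme is new even for $\sigma=1$. The factor cannot be $1$, even for one halfspace and Gaussian inputs, under subexponential hardness of learning with errors \cite{DKR}.

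\begin{theorem}\label{thm:linear}
In the same setting, there is an algorithm with
\[
\E L(\theta)\le C(k)\,L^*(\cF_{\rm lin})+\eps
\]
and running time $d^{O(k)}(M/\sigma\eps)^{C(k)}$, where the constant in $O(k)$ is absolute. In particular, it learns top-$k$ separable data to expected error $\eps$.
\end{theorem}

Both theorems use one algorithm. To rule out one of $k+1$ labels at a test point, we reveal the point gradually through noisy linear measurements. The reference measure stays Gaussian under this conditioning. While some class is visibly non-Gaussian, there is a measurement that makes constant progress. When no class is, every scorer in the comparison class must be making errors, and we can afford to guess.

\section{Quiet distributions}

We first say what it means for a class not to be visibly non-Gaussian.

\begin{definition}[Quiet]
A probability measure $\mu$ on $\R^d$ is \emph{$(t,K,\eta)$-quiet} if there is a subspace $H$ such that
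\[
\Delta_\mu(\xi)\le\eta\qquad\text{and}\qquad \bigl|\E_\mu[e^{i\ip{\xi,x}}\He_s(u,x)]\bigr|\le\eta
\]
for all $\xi\in H$ with $|\xi|\le K$, all unit $u\perp H$ and all $1\le s\le t$.
\end{definition}

The tests are bounded along $H$, where rare outliers could dominate moments. Along $H^\perp$ they have degree at most $t$, which will determine the exponent of $d$.

\begin{proposition}\label{prop:cover}
Consider the following property of a scorer. For every $S$ of size $k+1$, every invertible affine map $A$, and all $(t,K,\eta)$-quiet measures $(\mu_j)_{j\in S}$,
\begin{equation}\label{eq:cover}
\sum_{j\in S}\mu_j(AB_j^S)\ge\beta .
\end{equation}
\begin{enumerate}
\item For every $h$ and $\beta<1$, there are $t,K,\eta$ for which all of $\cF_h$ has this property.
\item There are $t=O(k)$ and $K,\eta,\beta>0$, depending only on $k$, for which all of $\cF_{\rm lin}$ has it.
\end{enumerate}
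\end{proposition}

We prove this at the end of the section. The first part needs only weak convergence.

\begin{lemma}\label{lem:weak}
For every $h$ and $\alpha>0$ there are $t,K,\eta$, independent of $d$, such that $|\mu(C)-\gamma(C)|\le\alpha$ for every $(t,K,\eta)$-quiet $\mu$ and every intersection $C$ of at most $h$ halfspaces.
\end{lemma}
\begin{proof}See Section~\ref{sec:proofs}.\end{proof}

\subsection{Some region contains a large box}

For the second part we need one region that polynomials of degree $O(k)$ can detect. It may lie far in the tail of the Gaussian.

\begin{definition}[Box]
A \emph{box} is a set $\{x:|\ip{z_l,x-a}|\le1\text{ for all }l\in[n]\}$. Its \emph{cost} is
\[
n+|a|^2+\Bigl(\sum_l|z_l|^{4/3}\Bigr)^{3/2}.
\]
\end{definition}

The next lemma is in the spirit of the covering theorems of Bang \cite{Bang} and Kadets \cite{Kad}. Those produce an inscribed ball. To obtain a linear bound, we also control the directions of the nearby facets.

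\begin{lemma}\label{lem:plank}
For any $m$ affine functions $g_i(x)=\ip{w_i,x}+b_i$, some region $\{x:g_j(x)\ge g_i(x)\ \forall i\}$ contains a box of cost $O(m)$.
\end{lemma}
\begin{proof}
Among functions with the same slope, keep one with the largest offset. Let $\lambda=m^{-1/2}$ and choose $j$ to maximize $b_j+\lambda\sum_l|w_j-w_l|$. For $i\ne j$ put $y_i=w_i-w_j$ and $e_i=y_i/|y_i|$. Let $a=-\lambda\sum_{l\ne j}e_l$, so that $|a|^2\le m$. The region of $j$ is
\[
\{x:\ip{e_i,x-a}\le\lambda D_i\ \ \forall i\ne j\},\qquad D_i=\frac{g_j(a)-g_i(a)}{\lambda|y_i|}.
\]
The choice of $j$ gives
\[
g_j(a)-g_i(a)\ge\lambda|y_i|+\lambda\sum_{l\ne j}\bigl(|y_i-y_l|-|y_l|+\ip{y_i,e_l}\bigr).
\]
After division by $|y_i|$, the $l$th summand is $|e_i-\rho e_l|-\rho+\ip{e_i,e_l}$ with $\rho=|y_l|/|y_i|$. This is nonnegative and nonincreasing in $\rho$. At $\rho=1$ it equals $\delta_{il}(1-\delta_{il}/2)$, where $\delta_{il}=|e_i-e_l|$. Hence
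\begin{equation}\label{eq:plank}
D_i\ge1+\sum_{l\ne j:\ |y_l|\le|y_i|}\delta_{il}(1-\delta_{il}/2).
\end{equation}

For $n=1,2,4,\dots$, let $G_n=\{i:n\le D_i<2n\}$. In a nonempty $G_n$, take the index $p$ with the largest $|y_p|$, and make it the \emph{anchor} of every $l\in G_n$ with $\delta_{pl}\le1.9$. By \eqref{eq:plank}, these distances sum to at most $40n$.

Each remaining $l\in G_n$ has $|e_l+e_p|^2=4-\delta_{pl}^2<0.39$. So the remaining vectors are within $1.25$ of each other. Anchor them at the remaining index with the largest $|y_l|$. By \eqref{eq:plank} again, their distances to it sum to at most $6n$.

Thus each $e_i$ with $i\in G_n$ is one of at most two anchor vectors plus a residual $r_i$, where $|r_i|\le2$ and $\sum_{i\in G_n}|r_i|\le46n$. Let the $z_l$ be the anchor vectors and nonzero residuals of each $G_n$, multiplied by $2/(\lambda n)$. There are at most $m$ of them. On the resulting box, $\ip{e_i,x-a}\le\lambda n\le\lambda D_i$ for $i\in G_n$. Finally,
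\[
\sum_l|z_l|^{4/3}\le\sum_{n=1,2,4,\dots}\Bigl(\frac2{\lambda n}\Bigr)^{4/3}\bigl(2+2^{1/3}\cdot46n\bigr)=O(m^{2/3}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:box}
For every $E\ge1$ there are $t=O(E)$ and $K,\eta,\beta>0$, depending only on $E$, such that every $(t,K,\eta)$-quiet measure gives mass at least $\beta$ to every box of cost at most $E$.
\end{lemma}
\begin{proof}See Section~\ref{sec:proofs}.\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Both classes are closed under affine changes of variables, so we may take $A$ to be the identity. For part 1, assign each of the at most $2^h$ cells to a label $j$ with the cell inside $B_j^S$. Their Gaussian masses sum to one, so Lemma~\ref{lem:weak} with $\alpha=2^{-h}(1-\beta)$ gives \eqref{eq:cover}. For part 2, apply Lemma~\ref{lem:plank} to $(-f_j)_{j\in S}$ and then Lemma~\ref{lem:box}.
\end{proof}

\section{Finding a non-Gaussian direction}

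In this section $\mu\le e^\Lambda\gamma$ with $\Lambda\ge2$. Later $\Lambda$ will be of order $\log(M/\sigma\eps)$. We can therefore afford exhaustive search in dimension $O(\Lambda)$, but not in dimension $\Lambda^2$. Moment tensors only reduce the dimension to a power of $\Lambda$, so a further reduction is needed. All reductions use the following lemma.

\begin{lemma}\label{lem:reg}
Fix $s\ge1$ and $K,\eta,b>0$. Let $(Z,G)\in\R^r\times\R^n$ have law at most $e^\Lambda\gamma$, where $r\le\Lambda^b$. From samples, in time $n^{O(s)}e^{O(\Lambda)}/\delta$, we can find with probability $1-\delta$ a subspace $H\subseteq\R^n$ of dimension $O(\Lambda^s)$ such that
\[
\Bigl|\E\bigl[e^{i\ip{\xi,Z}}\bigl(\He_s(u,G)-\He_s(P_Hu,G)\bigr)\bigr]\Bigr|\le\eta\qquad\text{for all }|\xi|\le K,\ |u|\le1 .
\]
The constant in $O(s)$ is absolute. The others depend on $s,K,\eta,b$.
\end{lemma}
\begin{proof}See Section~\ref{sec:proofs}.\end{proof}

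\begin{proposition}\label{prop:find}
For all $t,K,\eta$ there are $c>0$ and an algorithm with the following property. Given samples from $\mu\le e^\Lambda\gamma$, it runs in time $d^{O(t)}e^{O(\Lambda)}/\delta$ and returns either ``quiet'' or a vector $\xi$ with $|\xi|\le K+2$. With probability $1-\delta$ its answer is correct: in the first case $\mu$ is $(t,K,\eta)$-quiet, and in the second $\Delta_\mu(\xi)\ge c$.
\end{proposition}
\begin{proof}
Constants may depend on $t,K,\eta$. We assume that all estimates succeed, and stop the algorithm if it exceeds its time bound. Let $X\sim\mu$.

\emph{Step 1: isolate the heavy tails.} Apply Lemma~\ref{lem:reg} with $r=0$, $G=X$ and accuracy $1$, for each $s\le t+2$. Let $H_1$ be the sum of the resulting subspaces. For unit $u\perp H_1$ we have $|\E\He_s(u,X)|\le1$ for these $s$, and hence
\begin{equation}\label{eq:tame}
\E|\ip{u,X}|^{t+1}\le C.
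\end{equation}

\emph{Step 2: reduce to dimension $\Lambda^{O(1)}$.} Apply Lemma~\ref{lem:reg} with $Z=P_{H_1}X$, $G=P_{H_1^\perp}X$ and accuracy $\eta/2$, for each $s\le t$. Let $H_2$ be the sum of $H_1$ and these subspaces. Suppose from now on that $\mu$ is not quiet. We claim that some $\xi_2\in H_2$ has $|\xi_2|\le K+1$ and $\Delta_\mu(\xi_2)\ge c_2$, for a constant $c_2>0$.

The definition of quietness fails for the subspace $H_1$. If its first inequality fails, the claim is immediate. Otherwise the lemma provides $s\le t$, $\xi\in H_1$ and $v\in H_2\cap H_1^\perp$, with $|\xi|\le K$ and $|v|\le1$, such that $|\E[e^{i\ip{\xi,X}}\He_s(v,X)]|\ge\eta/2$. Let
\[
\chi(\tau)=e^{\tau^2|v|^2/2}\,\E e^{i\ip{\xi+\tau v,X}}-e^{-|\xi|^2/2}.
\]
Then $|\chi^{(s)}(0)|\ge\eta/2$, and $|\chi^{(s+1)}|\le C'$ on $[0,1]$ by \eqref{eq:tame}. The $s$th forward difference of $\chi$ at $0$ with step $a\le1/s$ therefore has modulus at least $a^s(\eta/2-C'sa)$. It also has modulus at most $2^s\max_{[0,1]}|\chi|$. Taking $a$ to be a small constant bounds this maximum from below. Since $\xi\perp v$, we have $|\chi(\tau)|=e^{\tau^2|v|^2/2}\Delta_\mu(\xi+\tau v)$, and the claim follows.

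\emph{Step 3: reduce to dimension $O(\Lambda)$.} Replace $X$ by $P_{H_2}X$. Draw an independent standard Gaussian $g$ in $H_2$, and set
\[
Z=(X+g)/\sqrt2,\qquad G=(X-g)/\sqrt2.
\]
By rotation invariance, the law of $(Z,G)$ is at most $e^\Lambda\gamma$. Let $\phi(\xi)=e^{|\xi|^2/2}\E e^{i\ip{\xi,X}}$. Using $\E[ge^{i\ip{\xi,g}}]=i\xi e^{-|\xi|^2/2}$, we get
\[
\nabla\phi(\xi)=ie^{|\xi|^2/2}\,\E\bigl[(X-i\xi)e^{i\ip{\xi,X}}\bigr]=i\sqrt2\,e^{|\xi|^2}\,\E\bigl[Ge^{i\ip{\sqrt2\xi,Z}}\bigr].
\]
Apply Lemma~\ref{lem:reg} with $s=1$, radius $\sqrt2(K+1)$ and a small constant accuracy. It gives $H_3\subseteq H_2$ of dimension $O(\Lambda)$ such that, on the ball of radius $K+1$, all derivatives of $\phi$ in unit directions orthogonal to $H_3$ have modulus at most $c_2/(2K+2)$. Hence $\xi_3=P_{H_3}\xi_2$ has $|\phi(\xi_3)-1|\ge c_2/2$. So $\Delta_\mu(\xi_3)\ge c_3$ for a constant $c_3\in(0,1]$.

\emph{Step 4: search.} Let $\rho=c_3/6$, and let $\omega\in H_3$ with $|\omega|\le\rho$. If $\Delta_\mu(\omega)<\rho^2$, then
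\[
\E|e^{i\ip{\omega,X}}-1|^2\le2\Delta_\mu(\omega)+|\omega|^2\le3\rho^2,
\]
so $\Delta_\mu(\xi_3+\omega)\ge c_3-3\rho\ge\rho^2$. Thus the set $\{\Delta_\mu\ge\rho^2\}$ contains $\omega$ or $\xi_3+\omega$. It therefore occupies a fraction at least $\frac12(\rho/(K+2))^{\dim H_3}=e^{-O(\Lambda)}$ of the ball of radius $K+2$ in $H_3$.

Draw $e^{O(\Lambda)}\log(2/\delta)$ uniform points from this ball and estimate $\Delta_\mu$ at each to within $\rho^2/4$. Return a point whose estimate is at least $3\rho^2/4$, or ``quiet'' if there is none. This proves the proposition with $c=\rho^2/2$.
\end{proof}

\section{Eliminating labels}

\subsection{One elimination}

Fix $t,K,\eta,\beta$ and $\alpha_0\in(0,1/2]$. Let $S$ be a set of $k+1$ labels. Let $Q$ be a measure on $\R^d\times S$ of total mass at most one, with first marginal at most $\gamma/\sigma$. A draw from $Q$ returns an example or, with the missing probability, nothing. Given $\eps_0\le1/8$, put $\Lambda=\log(1/\sigma\eps_0)$.

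The following procedure takes a test point $x$. It returns a label to drop and a vector $\rho\in[0,1]^S$ that equals $1$ at that label. We use $\rho$ to down-weight examples in later eliminations. The parameters $T=O(\Lambda)$ and $\vartheta=e^{-O(\Lambda)}$ are chosen in the proof.

\medskip
\noindent\textbf{Procedure} $\mathrm{Drop}(x)$. Start with the function $W\equiv1$ on $\R^d$, and write
\[
p_0=\int W\,d\gamma,\qquad p_j=\int W(x')\,Q(dx',j)\quad(j\in S).
\]
To \emph{give up} is to drop an arbitrary label and return $\rho\equiv1$. Repeat the following steps for $T$ rounds, and then give up.
\begin{enumerate}
\item If $p_0<\vartheta$, give up.
\item Compute estimates with $|\hat p_j-p_j|\le\alpha_0\eps_0p_0$. Let $j^*$ minimize $\hat p_j$. If $\hat p_{j^*}\le2\eps_0p_0$, drop $j^*$ and return $\rho_j=\mathbf 1[j=j^*]$.
\item Let $A$ be an affine map taking the Gaussian measure $W\gamma/p_0$ to $\gamma$. Let $\mu_j$ be the image of $WQ(\cdot,j)/p_j$ under $A$. Run Proposition~\ref{prop:find} on each $\mu_j$.
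\item If every answer is ``quiet'', drop $j^*$ and return $\rho_j=\hat p_{j^*}/\hat p_j$.
\item Otherwise take a returned $\xi$, draw $o\sim N(\ip{\xi,Ax},1)$, and multiply $W(x')$ by $e^{-(o-\ip{\xi,Ax'})^2/2}$.
\end{enumerate}

\begin{proposition}\label{prop:drop}
$\mathrm{Drop}$ can be run in time $d^{O(t)}e^{O(\Lambda)}$. Let $f$ satisfy \eqref{eq:cover}, and let $Q^f$ be the restriction of $Q$ to $\{(x,j):x\in B_j^S\}$. With $R=\frac{1+\alpha_0}{(1-\alpha_0)\beta}$,
\begin{align}
\E\,Q\{(x,y):y\text{ is dropped at }x\}&\le R\;\E\!\int\rho_y(x)\,dQ^f+6\eps_0,\label{eq:drop1}\\
\E\!\int\rho_y(x)\,dQ&\le(k+1)R\;\E\!\int\rho_y(x)\,dQ^f+6\eps_0.\label{eq:drop2}
\end{align}
The expectations are over the draws from $Q$ and the randomness of the procedure.
\end{proposition}
\begin{proof}
\emph{Implementation.} Since $0\le W\le1$, we can estimate $p_j$ by averaging and sample $\mu_j$ by rejection. If step 3 is reached with accurate estimates, then $p_j\ge\eps_0p_0\ge\eps_0\vartheta$ for every $j$. So rejection sampling has overhead $e^{O(\Lambda)}$, and
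\[
\mu_j\le\frac{p_0}{\sigma p_j}\gamma\le e^\Lambda\gamma,
\]
as Proposition~\ref{prop:find} requires. We impose a time limit and give up if it is exceeded. Say that a run \emph{fails} if this happens, or if an estimate or an answer in step 3 is incorrect. Within the stated time we can make the failure probability at most $\eps_0$.

\emph{Histories.} A history records the training draws, the coins of the subroutines and the observations $o$. The test point affects it only through the densities of the observations. Hence there is a measure $\kappa$ on histories, independent of $x$, such that given $x$ the history has density $W(x)$ with respect to $\kappa$. For a set $\mathcal E$ of histories ending at a given step, or at termination,
\[
\Pr_{x\sim\gamma}(\mathcal E)=\int_{\mathcal E}p_0\,d\kappa,\qquad \int\Pr(\mathcal E\mid x)\,Q(dx,j)=\int_{\mathcal E}p_j\,d\kappa .
\]
Moreover $\sum_{j\in S}p_j\le p_0/\sigma$. So an event of probability $\sigma\eps_0$ under $x\sim\gamma$ has $Q$-mass at most $\eps_0$.

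\emph{The rounds rarely run out.} Let
\[
\Phi_n=\int\prod_{j\in S\cup\{0\}}p_j^{1/(k+2)}\,d\kappa,
\]
where the integral is over histories that end with the $n$th observation and have not failed. Then $\Phi_0\le1$.

In step 5, let $q_j$ be the density of $\ip{\xi,x'}+N(0,1)$ for $x'\sim\mu_j$, with $\mu_0=\gamma$. Integrating out the new observation multiplies the integrand of $\Phi$ by $\int\prod_jq_j^{1/(k+2)}$. For some $j\in S$, the characteristic functions of $q_j$ and $q_0$ differ at $1$ by at least $e^{-1/2}c$. Their total variation distance is thus at least $c/4$. H\"older's inequality gives
\[
\int\prod_lq_l^{1/(k+2)}\le\Bigl(\int\sqrt{q_0q_j}\Bigr)^{2/(k+2)}\le(1-c^2/16)^{1/(k+2)}=:1-c'.
\]
Hence $\Phi_n\le(1-c')^n$. A history that passes step 2 without failure has $\eps_0p_0\le\prod_jp_j^{1/(k+2)}$. Under $x\sim\gamma$, this happens in round $T$ with probability at most $\Phi_{T-1}/\eps_0$. Choose $T=O(\Lambda)$ to make this at most $\sigma\eps_0$.

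\emph{Step 1 rarely gives up.} Under $x\sim\gamma$, the variable $\zeta=o/\sqrt{1+|\xi|^2}$ is standard normal given the past. Step 5 multiplies $p_0$ by $(1+|\xi|^2)^{-1/2}e^{-\zeta^2/2}$. Since $|\xi|\le K+2$ and $\E e^{\zeta^2/4}=\sqrt2$, the final value of $p_0$ satisfies $\E p_0^{-1/2}\le C^T$. By Markov's inequality, step 1 gives up with probability at most $\sqrt\vartheta\,C^T$. Choose $\vartheta=e^{-O(\Lambda)}$ to make this at most $\sigma\eps_0$.

\emph{Accounting.} Runs that fail or give up contribute at most $3\eps_0$ to the left sides of \eqref{eq:drop1} and \eqref{eq:drop2}. Other runs that end in step 2 have $p_{j^*}\le3\eps_0p_0$, and contribute at most $3\eps_0$.

Consider a run that ends in step 4 without failure. Here $|p_j-\hat p_j|\le\alpha_0\hat p_j$, so
\[
(1-\alpha_0)\hat p_{j^*}\le\rho_jp_j\le(1+\alpha_0)\hat p_{j^*}\qquad\text{for all }j\in S.
\]
With respect to $\kappa$, its contribution to the left side of \eqref{eq:drop1} is at most $(1+\alpha_0)\hat p_{j^*}$. Its contribution to the left side of \eqref{eq:drop2} is at most $k+1$ times this. All the $\mu_j$ are quiet, so by \eqref{eq:cover} its contribution to $\E\int\rho_y\,dQ^f$ is
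\[
\sum_j\rho_jp_j\,\mu_j(AB_j^S)\ge(1-\alpha_0)\beta\,\hat p_{j^*}.
\]
Integrating over these histories proves both inequalities.
\end{proof}

\subsection{Many classes}

We keep a list of $k$ labels, add the others one at a time, and drop one label after each addition. An error of the comparator could be charged in many of these eliminations, which would make the approximation factor depend on $M$. The weights $\rho$ ensure that its total charge is at most one.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:linear}]
Let $\eps_0=\eps/(6M^{k+1})$. Start with the list $[k]$ at every $x$, and with weights $w_k(x,y)=1$. For $n=k+1,\dots,M$, let $S_n(x)$ be the current list at $x$ together with $n$. For each $(k+1)$-set $S$ with largest element $n$, define
\[
Q_S(dx,y)=\mathbf 1[S_n(x)=S,\ y\in S]\;w_{n-1}(x,y)\,\bP(dx,y).
\]
Since $Q_S\le\bP$, Proposition~\ref{prop:drop} applies to it. Store enough fresh draws from $Q_S$, and enough randomness, for one run of $\mathrm{Drop}$. This makes the procedure a deterministic function of $x$. Where $S_n(x)=S$, use it to remove one label, and set
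\[
w_n(x,y)=w_{n-1}(x,y)\,(1-\rho_y(x)),
\]
with $\rho_y=0$ for $y\notin S$. The output $\theta(x)$ is the indicator vector of the final list.

Evaluating $\theta$ takes fewer than $M$ runs of $\mathrm{Drop}$ on stored data. So does turning a sample of $\bP$ into a draw from $Q_S$. There are at most $M^{k+1}$ sets $S$, so the total time is $d^{O(t)}(M/\sigma\eps)^{O(1)}$. The second exponent depends on the fixed parameters.

A dropped label receives weight zero. By telescoping,
\[
L(\theta)\le\int(1-w_M)\,d\bP=\sum_S\int\rho_y\,dQ_S.
\]
Let $f$ satisfy \eqref{eq:cover}. It errs on every example counted by $Q_S^f$, so the same telescoping gives
\[
\sum_S\int\rho_y\,dQ_S^f\le\int\err_k(f(x),y)\,(1-w_M)\,d\bP\le L(f).
\]
Apply \eqref{eq:drop2} conditionally on the earlier stages and sum over $S$. This yields
\[
\E L(\theta)\le(k+1)R\,L(f)+\eps .
\]
If $M=k+1$ there is a single elimination, and \eqref{eq:drop1} yields $\E L(\theta)\le R\,L(f)+\eps$.

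The algorithm does not depend on $f$, so we may take the infimum over the class. For Theorem~\ref{thm:main}, use part 1 of Proposition~\ref{prop:cover}, with $\beta$ and $\alpha_0$ such that $R\le1+\alpha/(k+1)$. For Theorem~\ref{thm:linear}, use part 2 with $\alpha_0=1/2$.
\end{proof}

\section{A matching lower bound}

A statistical query of tolerance $\tau$ returns $\E q(X,Y)$ to within $\tau$, for a chosen $q$ with values in $[-1,1]$. Our predictor estimates expectations after seeing the test point. We therefore allow such queries in the lower bound, and count the queries made in training and in one prediction. The construction uses rotational symmetry in a hidden plane, as in \cite{DKKZ}.

\begin{theorem}\label{thm:lower}
Let $M=k+1$ and let $d$ be large enough in terms of $k$. Consider a predictor that makes at most $e^{\sqrt d/30}$ statistical queries of tolerance $\tau=2d^{-k/16}$. There are a distribution with $X\sim\gamma$ and $L^*(\cF_{\rm lin})=0$, and valid answers to the queries, for which its expected top-$k$ error is at least $1/(4M)$.
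\end{theorem}
\begin{proof}
Let $n=\lfloor M/2\rfloor\ge k/2$, and let $u_j\in\R^2$ be the unit vector at angle $\pi j/n$. For $V\in\R^{2\times d}$ with orthonormal rows, put $f_j(x)=-\ip{u_j,Vx}$. Let $g_V(x)$ be the sign of $\cos(n\varphi)$, where $\varphi$ is the angle of $Vx$. Almost surely, every label with the lowest score has $(-1)^j=g_V(x)$. Choose $Y$ uniformly among the labels with $(-1)^j=-g_V(X)$. Then $L(f)=0$.

The Fourier series of $g_V$ in $\varphi$ contains only odd multiples of $n$. Hence $g_V$ has no Hermite components of degree below $n$, and
\[
|\E g_Vg_{V'}|\le\|V'V^\top\|_{\rm op}^n.
\]
For independent uniform $V,V'$, this norm exceeds $d^{-1/4}$ with probability at most $8e^{-\sqrt d/8}$. So there are $N=\lfloor e^{\sqrt d/20}\rfloor$ matrices whose pairwise correlations are at most $d^{-n/4}\le\tau^2/2$. If $|\psi|\le1$ and $|\E\psi g_V|\ge\tau$ for $m$ of them, then Cauchy--Schwarz gives $(m\tau)^2\le m+m^2\tau^2/2$. Thus $m\le2/\tau^2$.

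Every query has expectation $\E\psi_0(X)+\E\psi(X)g_V(X)$, where $|\psi|\le1$ and $\psi_0,\psi$ do not depend on $V$. Let the oracle give the default answer $\E\psi_0$ whenever it is valid. Fix the coins of the predictor. Let $j(x)$ be a label it omits at $x$ when all answers are the defaults.

For each $x$, the defaults are all valid except for at most $2e^{\sqrt d/30}/\tau^2$ matrices. Also, $(-1)^{j(X)}=-g_V(X)$ has probability at least $(1-\tau)/2$, except for at most $2/\tau^2$ matrices. For uniform $V$ and large $d$, with probability at least $1/4$ the defaults are valid and this equality holds. In that case $Y=j(X)$ with conditional probability at least $1/M$. Averaging over the coins and choosing the worst $V$ completes the proof.
\end{proof}

The same example shows why surrogate minimization over linear scorers cannot replace our algorithm. For $k\ge3$, every class has mean zero. By Jensen's inequality, under any loss that is convex in the scores, $Wx+b$ does no better than the constant scorer $b$. A constant scorer has top-$k$ error at least $1/(2M)$.

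\section{Conclusion}

For every fixed $k$, top-$k$ separable data can be learned in polynomial time whenever the input density is polynomially bounded relative to a Gaussian. The exponent of the dimension is linear in $k$, and statistical query algorithms cannot do better. The same algorithm tolerates arbitrary labels and competes with ReLU networks of fixed size.

Three questions remain. The first is whether the output can be a linear scorer. The second is whether the Gaussian reference can be replaced by any log-concave measure. The third is the distribution-free problem, which we leave open even for $k=2$ and three classes.

\section{Additional Proofs}\label{sec:proofs}

The deferred proofs appear in the order of the main text, each after a short restatement.

\medskip
\noindent\textbf{Lemma~\ref{lem:weak}.} \emph{A sufficiently quiet measure is within $\alpha$ of $\gamma$ on every intersection of at most $h$ halfspaces.}

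\begin{proof}
Otherwise there are $(n,n,1/n)$-quiet measures $\mu_n$, with subspaces $H_n$, and such intersections $C_n$ with $|\mu_n(C_n)-\gamma(C_n)|>\alpha$. Let $U_n$ be the span of the normals of $C_n$. Project onto $P_{H_n}U_n\oplus P_{H_n^\perp}U_n$, which contains $U_n$, and take orthonormal coordinates $(z,g)$ in the two summands. Each summand has dimension at most $h$, so we may assume the dimensions do not depend on $n$.

Fix $\xi$ and $u$. By quietness, $\E_{\mu_n}[e^{i\ip{\xi,z}}\ip{u,g}^s]$ converges to its Gaussian value for each $s\ge0$. Expanding $e^{i\ip{u,g}}$ by Taylor's theorem gives, for every even $m$,
\[
\limsup_n\bigl|(\E_{\mu_n}-\E_\gamma)\,e^{i\ip{\xi,z}+i\ip{u,g}}\bigr|\le\frac{2\,\E_\gamma\ip{u,g}^m}{m!}.
\]
The right side tends to zero with $m$. So the projected measures converge weakly to $\gamma$. Weak convergence to an absolutely continuous law is uniform over convex Borel sets \cite{RR}, which is a contradiction.
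\end{proof}

For Lemma~\ref{lem:box}, we first build a polynomial that detects a box.

\begin{lemma}\label{lem:cert}
For a box of cost at most $E$, where $E\ge1$, there is a polynomial $q$ of degree $O(E)$ with $q\le0$ outside the box, $\E_\gamma q\ge1/2$ and $\E_\gamma|q|\le2$. It depends only on the projection onto $U=\operatorname{span}(a,z_1,\dots,z_n)$.
\end{lemma}
\begin{proof}
\emph{One dimension.} Let $a\in\R$ and $\lambda\ge1$. We construct a polynomial $\pi\ge0$ of degree $O(a^2+\lambda)$ such that $\pi\gamma$ is a probability measure with mean $a$ and fourth central moment at most $\lambda^{-2}$.

Let $m=\lceil(|a|+1)^2+144\lambda\rceil$. The function $y=\He_m(x)e^{-x^2/4}$ solves $y''+(m+\frac12-\frac{x^2}4)y=0$. By Sturm comparison, it has a zero in every open subinterval of $[-\sqrt m,\sqrt m]$ of length $4/\sqrt m$. Hence $\He_m$ has three zeros $x_1,x_2,x_3$ in $(a,a+\lambda^{-1/2})$. Let $\pi_+$ be proportional to $(\He_m(x)/\prod_i(x-x_i))^2$, with $\E_\gamma\pi_+=1$.

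Gauss quadrature at the zeros of $\He_m$ has positive weights and is exact up to degree $2m-1$ \cite{Sz}. Since $\deg\pi_+=2m-6$, the first four moments of $\pi_+\gamma$ are those of a probability measure on $\{x_1,x_2,x_3\}$. Define $\pi_-$ in the same way from $(a-\lambda^{-1/2},a)$. Take $\pi$ to be the convex combination of $\pi_+$ and $\pi_-$ with mean $a$.

\emph{General case.} Discard any zero $z_l$ and let $\Sigma=\sum_l|z_l|^{4/3}$. On $U$ define
\[
\Omega=I+3\sqrt\Sigma\sum_l|z_l|^{-2/3}z_lz_l^\top.
\]
Then $\tr\Omega=\dim U+3\Sigma^{3/2}=O(E)$, and $z_l^\top\Omega^{-1}z_l\le|z_l|^{2/3}/(3\sqrt\Sigma)$.

Work in an orthonormal eigenbasis of $\Omega$, with eigenvalues $\lambda_i\ge1$. Let $\Pi(x)=\prod_i\pi_i(x_i)$, where $\pi_i$ is the polynomial above for $(a_i,\lambda_i)$. Its degree is $O(|a|^2+\tr\Omega)=O(E)$. Under $\Pi\gamma$ the coordinates of $x-a$ are independent and centered, so
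\[
\sum_l\E_\gamma\bigl[\Pi(x)\ip{z_l,x-a}^4\bigr]\le3\sum_l(z_l^\top\Omega^{-1}z_l)^2\le\frac13.
\]
The polynomial $q(x)=\Pi(x)\bigl(1-\sum_l\ip{z_l,x-a}^4\bigr)$ has all the required properties.
\end{proof}

\noindent\textbf{Lemma~\ref{lem:box}.} \emph{For some $t=O(E)$ and $K,\eta,\beta>0$, every $(t,K,\eta)$-quiet measure gives mass at least $\beta$ to every box of cost at most $E$.}

\begin{proof}
Constants $c,C>0$ depend only on $E$. Let $B$ be the box, and let $H$ be the subspace in the definition of quietness. Assume $\eta\le1$.

Apply Lemma~\ref{lem:cert} in $H^\perp$ to the box with center $P_{H^\perp}a$ and vectors $2P_{H^\perp}z_l$, whose cost is at most $4E$. Call the resulting polynomial $q$, and let $t$ be twice the bound on its degree.

Let $U_1=P_H\operatorname{span}(a,z_1,\dots,z_n)$, which has dimension at most $E+1$. In each such dimension, fix a smooth radial bump with values in $[0,1]$ that equals $1$ up to radius $1/(4\sqrt E)$ and vanishes beyond radius $1/(2\sqrt E)$. Let $b(x)$ be its value at $P_{U_1}x-P_Ha$. Since $|a|\le\sqrt E$, we have $\E_\gamma[bq]=\E_\gamma b\cdot\E_\gamma q\ge c$.

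Each $|z_l|$ is at most $\sqrt E$. So if $b(x)q(x)>0$, then both $|\ip{z_l,P_H(x-a)}|$ and $|\ip{z_l,P_{H^\perp}(x-a)}|$ are at most $1/2$, and $x\in B$. Thus
\begin{equation}\label{eq:bq}
bq\le|q|\mathbf 1_B.
\end{equation}

The polynomials $q$ and $q^2$ have bounded degree and depend on at most $4E+1$ orthonormal coordinates in $H^\perp$. Their coefficients are bounded because $\E_\gamma|q|\le2$. In a fixed dimension, finitely many powers $u^{\otimes s}$ span the symmetric $s$-tensors. Hence each of the two polynomials is a bounded constant plus a combination of terms $\He_s(u,x)$, with unit $u\perp H$ and $1\le s\le t$, whose coefficients have absolute sum at most $C$.

Quietness now gives $\E_\mu q^2\le C$. It also shows that $|(\E_\mu-\E_\gamma)[e^{i\ip{\xi,x}}q]|$ is at most $C\eta$ for $\xi\in U_1$ with $|\xi|\le K$. For other $\xi\in U_1$, this quantity is at most $C$. By Fourier inversion on $U_1$,
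\[
|(\E_\mu-\E_\gamma)[bq]|\le C\eta\int|\hat b|+C\int_{|\xi|>K}|\hat b|.
\]
Here $|\hat b|$ is one of finitely many fixed integrable functions. (If $U_1=\{0\}$, then $b=1$ and only $\xi=0$ occurs.) Choose $K$ and $\eta$ so that the right side is at most $c/2$. By \eqref{eq:bq} and Cauchy--Schwarz,
\[
c/2\le\E_\mu[bq]\le\sqrt{C\mu(B)}.\qedhere
\]
\end{proof}

\noindent\textbf{Lemma~\ref{lem:reg}.} \emph{One can efficiently find $H$ of dimension $O(\Lambda^s)$ such that replacing $u$ by $P_Hu$ changes $\E[e^{i\ip{\xi,Z}}\He_s(u,G)]$ by at most $\eta$, for all $|\xi|\le K$ and $|u|\le1$.}

\begin{proof}
We use Gaussian hypercontractivity: a polynomial $p$ of degree $s$ satisfies $\|p\|_{L^m(\gamma)}\le(m-1)^{s/2}\|p\|_{L^2(\gamma)}$ for $m\ge2$ \cite{OD}.

\emph{The conditional mean is small.} Let $F(Z)=\E[\He_s(G)\mid Z]$ and $p(Z,G)=\ip{F/|F|,\He_s(G)}$, with $p=0$ where $F=0$. Then $|F|=\E[p\mid Z]$. For fixed $Z$, the function $p$ is a polynomial of degree $s$ with Gaussian second moment at most $s!$. Hence
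\[
\E|F|^2\le\E p^2\le\bigl(e^\Lambda\E_\gamma|p|^{2\Lambda}\bigr)^{1/\Lambda}\le e\,s!\,(2\Lambda)^s=:B.
\]

\emph{Degree $O(\sqrt\Lambda)$ suffices in $Z$.} Let $D=\lceil C_0\sqrt\Lambda\rceil$. Let $q_\xi$ be the Taylor polynomial of $e^{i\ip{\xi,Z}}$ of degree $D-1$. Compare with the $L^m$ norm for $m=2(\Lambda+D)$ to get $\|\ip{\xi,Z}\|_{2D}\le K\sqrt{2e(\Lambda+D)}$. For a large enough constant $C_0$,
\begin{equation}\label{eq:taylor}
\|q_\xi-e^{i\ip{\xi,Z}}\|_2\le\frac{\|\ip{\xi,Z}\|_{2D}^D}{D!}\le\Bigl(\frac{eK\sqrt{2e(\Lambda+D)}}{D}\Bigr)^D\le2^{-D}\le\frac{\eta}{4\sqrt B}.
\end{equation}
Let $\psi(Z)$ be the vector of monomials of degree at most $D$. Then $q_\xi=c_\xi^\top\psi$ with $|c_\xi|\le(1+K\sqrt r)^D$. Set
\[
\Gamma=\E\psi\psi^\top+(1+K\sqrt r)^{-2D}I.
\]
Since $\|q_\xi\|_2\le2$, we have $c_\xi^*\Gamma c_\xi\le5$.

\emph{The subspace.} For $\mathbf i\in[n]^s$, let $b_{\mathbf i}=\E[\psi(Z)\He_s(G)_{\mathbf i}]=\E[\psi F_{\mathbf i}]$. Define the positive semidefinite matrix $J_{\mathbf i,\mathbf j}=b_{\mathbf i}^\top\Gamma^{-1}b_{\mathbf j}$. Bessel's inequality gives $J_{\mathbf i,\mathbf i}\le\E F_{\mathbf i}^2$, so $\tr J\le B$. Let $J_1$ be the $n\times n$ partial trace of $J$ over the last $s-1$ indices. Then $\tr J_1\le B$, and for every vector $v$ and $(s-1)$-tensor $w$,
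\[
(v\otimes w)^\top J(v\otimes w)\le|w|^2\,v^\top J_1v.
\]

Put $\eta_1=\eta^2/(60s^2)$. Estimate $J_1$ to within $\eta_1$ in operator norm. Let $H$ be spanned by the eigenvectors of the estimate with eigenvalue above $2\eta_1$. Then $\dim H\le B/\eta_1=O(\Lambda^s)$, and $v^\top J_1v\le3\eta_1|v|^2$ for all $v\perp H$.

The tensor $u^{\otimes s}-(P_Hu)^{\otimes s}$ telescopes into $s$ terms. Each has one factor $v=u-P_Hu$, and all its factors have norm at most one. As $\He_s(G)$ is symmetric, we may move $v$ to the first position and write the term as $v\otimes w$. By Cauchy--Schwarz,
\[
\bigl|\E[q_\xi\ip{\He_s(G),v\otimes w}]\bigr|^2\le(c_\xi^*\Gamma c_\xi)\,(v\otimes w)^\top J(v\otimes w)\le15\eta_1.
\]
The $s$ terms therefore contribute at most $\eta/2$ in total. Replacing $q_\xi$ by $e^{i\ip{\xi,Z}}$ changes the expectation by at most $2\,\E[|q_\xi-e^{i\ip{\xi,Z}}|\,|F|]$, which is at most $\eta/2$ by \eqref{eq:taylor}.

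\emph{Running time.} Since $r\le\Lambda^b$, we have $D\log((r+2)D)=O(\sqrt\Lambda\log\Lambda)=O(\Lambda)$. So the length of $\psi$ and the norm of $\Gamma^{-1}$ are $e^{O(\Lambda)}$. By the density bound, so are the second moments of all entries of $\psi\psi^\top$ and $\psi\He_s(G)_{\mathbf i}$. It is thus enough to estimate the means of these entries to within $n^{-s}e^{-O(\Lambda)}$. By Chebyshev's inequality and a union bound, this takes $n^{O(s)}e^{O(\Lambda)}/\delta$ samples and operations.
\end{proof}

\end{document}
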